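# A short proof of the welfare gain from ride-sourcing platform-integration, under a corrected fee condition

Claude

*Autonomous unpublished manuscript*

**Abstract.**

A third-party integrator lets passengers draw on the idle vehicles of several competing ride-sourcing platforms. For a market with fixed fleets, convex waiting time, concave revenue and all passengers using the integrator, Zhou, Yang, Ke, Wang and Li (2020) state that integration raises social welfare at Nash equilibrium and at social optimum. This paper reduces both comparisons to one tangent-line inequality. The social-optimum theorem follows in full, with strict inequality for two or more platforms. The Nash theorem is false as printed, as two exact examples show. We prove it under the original standing assumptions with a corrected fee condition: the fee is at most an explicit threshold, and any subsidy is at most the platforms' average mark-up. For a class of waiting times that includes all decreasing power laws, the threshold is positive and the original fee condition implies our upper bound.

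**Keywords**: ride-sourcing, platform-integration, social welfare

## 1. Introduction

When several ride-sourcing platforms serve one city, a passenger on one platform cannot be picked up by a nearer vehicle belonging to another. An integrator removes this barrier while each platform continues to set its own fare. Pick-up times fall at any given demand, but fares and demand also adjust, so the effect on welfare requires proof.

Zhou et al. (2020) study this question when all passengers use the integrator. Their Theorem 1 asserts a strict welfare gain at Nash equilibrium whenever the commission fee $\tau$ is below a quantity $\bar\tau$. Their Theorem 2 asserts a weak gain at social optimum. The proofs proceed platform by platform. They use second derivatives of implicitly defined functions, a case distinction on market shares and an auxiliary minimization problem.

We work with market totals instead. A single tangent line to the waiting-time function gives

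$$\text{welfare gain}\;>\;(\text{marginal benefit}-\text{marginal cost})\times(\text{demand gain}),$$

where the first factor is evaluated after integration. At social optimum that factor is zero, which proves Theorem 2. At Nash equilibrium it equals $\tau+\mu$, where $\mu$ is the average mark-up, and it remains only to find the sign of the demand gain.

**We do not prove the Nash theorem as printed, because it is false.** It can fail under a large subsidy, and it can fail at zero fee. Under the same standing assumptions, we prove its conclusion for $-\mu\le\tau\le\tau^*$, where $\tau^*$ is the exact threshold below which demand rises. If the waiting time $W$ also has $zW'(z)$ nondecreasing, this range contains the zero fee and every fee with $-\mu\le\tau<\bar\tau$. The last step of the original proof needs the same lower bound, although it is not stated there.

Section 2 discusses earlier work and Section 3 sets out the model. Section 4 states the results, Section 5 gives the counterexamples, and Section 6 concludes. The appendices contain the proofs, none of which relies on a lemma of Zhou et al.

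## 2. Literature review

The closest work is Zhou et al. (2020), to which the model and the questions are due. We retain three of their devices: writing welfare in terms of idle vehicles, bounding the change in passengers' benefit by a rectangle, and using the monotonicity of average marginal revenue. Our Assumption 3 is a weak form of a condition in their Lemma 1(c), where it serves a different purpose. The abstract of the journal version (Zhou et al., 2022) announces the same conclusions. We have not compared its full text, so our numbered references and counterexamples concern the 2020 preprint. We know of no other proof of these theorems.

The cost of fragmentation has also been studied in other models. Séjourné et al. (2018) analyze the operating loss from splitting demand. Wang et al. (2023) and Rosaia (2024) estimate gains from combining networks in New York City. Power-law waiting times appear in Arnott (1996), and the inefficient "wild goose chase" regime is described by Castillo et al. (2017).

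Two further ideas come from industrial organization. Bounding a welfare change by a margin times an output change is familiar from Varian (1985). Weighting Cournot first-order conditions by market shares is standard (Cowling and Waterson, 1976). Lower costs alone do not settle the question, since a cost reduction can reduce welfare in an oligopoly (Lahiri and Ono, 1988).

## 3. Market equilibrium and optimal strategy

### 3.1. Market without platform-integration

There are $I\ge2$ platforms with fleets $N_i>0$, and $N=\sum_iN_i$. Let $B$ be the inverse demand, $\beta>0$ the value of time and $c$ the operating cost per vehicle. With trip time $T>0$ and $z>0$ idle vehicles available, a ride takes total time

$$h(z)=T+W(z).$$

A *state* consists of demands $q_i\ge0$ and idle-vehicle numbers $x_i>0$ satisfying

$$N_i=x_i+q_ih(x_i),\qquad\forall i. \tag{1}$$

We write $X=\sum_ix_i$ and $Q=\sum_iq_i$, and require $Q>0$. Platform $i$ charges the fare $B(Q)-\beta h(x_i)$. By (1), its profit is $q_iB(Q)-\beta(N_i-x_i)-cN_i$, and social welfare is

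$$S=\int_0^QB(u)\,du-\beta(N-X)-cN. \tag{2}$$

Put

$$a_i=1+q_iW'(x_i),\qquad m_i=\frac{\beta h(x_i)}{a_i}. \tag{3}$$

The state is *normal* if every $a_i>0$. In that case $m_i=-\beta\,dx_i/dq_i$ is the marginal cost of platform $i$.

At Nash equilibrium ($ne$) each platform maximizes its profit given the others' demands. At social optimum ($so$) a planner maximizes $S$. Both outcomes are normal. Indeed, if $a_i<0$, then (1) has a larger root $x_i$ with the same $q_i$, which improves either objective. If $a_i=0$, then $dq_i/dx_i=0$, so either objective has derivative $\beta>0$ in $x_i$. For platforms with $q_i>0$, the first-order conditions are

$$m_i=B(Q)+q_iB'(Q)\quad(ne),\qquad\qquad m_i=B(Q)\quad(so). \tag{4}$$

### 3.2. Market with platform-integration

As in the original theorems, all passengers use the integrator throughout. Each pays it a fee $\tau$, which is a subsidy if negative. Total demand $\tilde Q>0$ and the $y>0$ idle vehicles are divided among the platforms in proportion to their fleets. An *integrated state* $(\tilde Q,y)$ and its welfare satisfy

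$$N=y+\tilde Qh(y),\qquad \tilde S=\int_0^{\tilde Q}B(u)\,du-\beta(N-y)-cN. \tag{5}$$

Put

$$\tilde a=1+\tilde QW'(y),\qquad \tilde m=\frac{\beta h(y)}{\tilde a}, \tag{6}$$

and call the state normal if $\tilde a>0$.

In the Nash problem of Zhou et al., platform $i$ maximizes $\tilde q_i\,(B(\tilde Q)-\beta h(y)-\tau)$, with $y$ tied to $\tilde q_i$ by its conservation equation $N_i=(N_i/N)y+\tilde q_ih(y)$. Equilibria and optima are normal for the same reason as before. At $\tilde q_i=N_i\tilde Q/N$, the first-order condition (their Eqs. (31) and (38)) reads

$$\tilde m=B(\tilde Q)+\tilde q_iB'(\tilde Q)-\tau.$$

Let $M(u)=B(u)+uB'(u)/I$ denote average marginal revenue. The average of these conditions, and the planner's condition, are

$$\tilde m=M(\tilde Q)-\tau\quad(ne),\qquad\qquad \tilde m=B(\tilde Q)\quad(so). \tag{7}$$

The individual Nash conditions can hold simultaneously only when fleets are equal. We use only their average. Our results therefore apply to every equilibrium in the original sense and, for arbitrary fleets, to every normal state satisfying (7). We compare whichever equilibria and optima exist, without assuming uniqueness.

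The first two assumptions are those of Zhou et al.

**Assumption 1.** *The trip time $T$ is common to all platforms and both markets.*

**Assumption 2.**

*(a) $W$ is positive, convex, strictly decreasing and $C^1$.*

*(b) $B$ is convex, strictly decreasing and $C^1$, and $uB(u)$ is concave.*

*(c) Total demand is positive at the equilibria and optima of both markets.*

It follows that $M=(1-1/I)B+(uB)'/I$ is strictly decreasing. The next assumption is used only where it is named.

**Assumption 3.** *The function $zW'(z)$ is nondecreasing.*

It holds for $W(z)=Az^{-\kappa}$ with any $A,\kappa>0$.

## 4. Evaluating performance of platform-integration

### 4.1. Impacts of pooling idle vehicles

Since $I\ge2$, each $x_i$ is less than $X$, and so $h(x_i)>h(X)$. Summing (1) gives

$$X+Qh(X)<N. \tag{8}$$

Thus a pooled fleet could supply the same rides and the same idle vehicles with vehicles to spare. The following lemma converts this into comparisons of welfare and marginal cost.

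**Lemma 1.** *Under Assumptions 1 and 2, take any normal state without integration and any normal integrated state.*

*(a) We have $\beta(X-y)<\tilde m(\tilde Q-Q)$, and consequently*

$$\tilde S-S>\big(B(\tilde Q)-\tilde m\big)(\tilde Q-Q). \tag{9}$$

*(b) If Assumption 3 holds and $\tilde Q\le Q$, then $\tilde m<\sum_i(q_i/Q)\,m_i$.*

Appendix A contains the proof.

### 4.2. Impacts of platform-integration at Nash equilibrium

Consider the pooled fleet serving the old equilibrium demand $Q^{ne}$. The convex function $z+Q^{ne}h(z)$ is below $N$ at $z=X^{ne}$, by (8), and above $N$ at $z=N$. It therefore equals $N$ at exactly one point $\hat y$ between them, where its slope is positive. So $(Q^{ne},\hat y)$ is a normal integrated state. Let $\hat m$ be its marginal cost (6), and define

$$\tau^*=M(Q^{ne})-\hat m,\qquad \bar\tau=M(\tilde Q^{ne})-M(Q^{ne}),\qquad \mu=-\frac{\tilde Q^{ne}B'(\tilde Q^{ne})}{I}\ge0. \tag{10}$$

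Here $\bar\tau$ is the threshold in Eq. (49) of Zhou et al. Both $\bar\tau$ and the mark-up $\mu$ are evaluated at the equilibrium induced by the fee, whereas $\tau^*$ does not depend on the fee.

**Lemma 2.** *Let Assumptions 1 and 2 hold.*

*(a) The demand gain $\tilde Q^{ne}-Q^{ne}$ has the same sign as $\tau^*-\tau$.*

*(b) If Assumption 3 also holds, then $\tau^*>0$, and $\tau<\bar\tau$ implies $\tau<\tau^*$.*

Appendix B contains the proof.

**Theorem 1.** *Under Assumptions 1 and 2, with $I\ge2$, if $-\mu\le\tau\le\tau^*$, then $\tilde S^{ne}>S^{ne}$. If Assumption 3 also holds, this applies in particular when $\tau=0$ and whenever $-\mu\le\tau<\bar\tau$.*

Appendix C contains the proof.

The printed theorem assumes only Assumptions 1 and 2, $\tau<\bar\tau$, and positive demand on every platform. We do not need the last hypothesis. The original proof ends with the lower bound $(\tau+\mu)(\tilde Q^{ne}-Q^{ne})$ for the welfare gain, and infers its positivity from the rise in demand. That inference requires $\tau>-\mu$.

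### 4.3. Impacts of platform-integration at social optimum

**Lemma 3.** *Under Assumptions 1–3, with $I\ge2$, we have $\tilde Q^{so}>Q^{so}$.*

Appendix D contains the proof. This includes the original Lemma 3, which requires a power law and also assumes $y^{so}\ge x_i^{so}$ for all $i$.

**Theorem 2.** *Under Assumptions 1 and 2, with $I\ge2$, we have $\tilde S^{so}>S^{so}$.*

Appendix E contains the proof. For $I=1$ the two planning problems coincide, so the original weak inequality holds for every $I$.

## 5. Numerical studies

### 5.1. Settings

Both examples have two equal platforms and $T=1$. Example 1 uses

$$W_1(z)=\begin{cases}28+1/z,&0<z\le1,\\ 30-z,&1\le z\le26,\\ 16/(z-22),&z\ge26,\end{cases}$$

which is positive, convex, strictly decreasing and $C^1$. All entries below are exact. Substitution verifies (1), (5) and the Nash conditions (4) and (7).

| | Example 1 | Example 2 |
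|---|---|---|
| $W(z)$ | $W_1(z)$ | $8/z$ |
| $B(u)$ | $530-400u$ | $28-4u$ |
| $(\beta,\ N_i,\ \tau)$ | $(1,\ 13,\ 0)$ | $(7,\ 10,\ -64)$ |
| $(q_i,\ x_i)$ | $(2/5,\ 1)$ | $(1,\ 8)$ |
| $(a_i,\ m_i)$ | $(3/5,\ 50)$ | $(7/8,\ 16)$ |
| $(\tilde Q,\ y)$ | $(3/4,\ 11)$ | $(6,\ 8)$ |
| $(\tilde a,\ \tilde m)$ | $(1/4,\ 80)$ | $(1/4,\ 56)$ |
| $\bar\tau$ | $30$ | $-24$ |
| $\tilde S-S=\int_Q^{\tilde Q}B+\beta(y-X)$ | $-11+9=-2$ | $48-56=-8$ |

These solutions are global best responses. Each platform's revenue is concave in its own demand, and its marginal cost is nondecreasing over normal states by the argument in Appendix B.

Assumption 2(c) holds because $B(0)>\beta h(N_i)$, so the planner also serves positive demand. All passengers prefer the integrator, since fares are equal, $\tau\le0$ and the pooled wait is shorter. Thus both examples satisfy the hypotheses of the printed Theorem 1, including $\tau<\bar\tau$, and in both welfare falls.

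### 5.2. Impacts of the waiting-time function

In Example 1 the fee is zero, yet integration lowers both demand and welfare. Marginal cost rises from 50 to 80, contrary to inequality (63) of Zhou et al. The corrected threshold detects this: $\hat y=6$ and $\hat m=125$, so $\tau^*=-75<\tau$. Hence Assumption 3 cannot be deleted from Lemma 2(b) or from the second sentence of Theorem 1.

### 5.3. Impacts of commission fee

Example 2 satisfies Assumption 3, and demand rises. However, the subsidy of 64 far exceeds the mark-up $\mu=12$. The additional rides are worth 48 and cost 56, so a lower bound on the fee is needed even for power laws.

Zhou et al. remark that $\bar\tau$ is no larger than the fee below which everyone uses the integrator. Even if this is read as an extra hypothesis, Example 2 satisfies it, because $\bar\tau<0$.

## 6. Conclusions

When all passengers use the integrator and Assumptions 1 and 2 hold, both welfare comparisons follow from inequality (9). Integration of two or more platforms strictly raises optimal welfare, and it raises equilibrium welfare for $-\mu\le\tau\le\tau^*$. Under Assumption 3 this range includes free integration. We do not claim that $-\mu$ is the lowest admissible fee. Markets in which some passengers bypass the integrator remain outside the analysis.

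## Appendix A. Proof of Lemma 1.

**(a)** The convex function $z+\tilde Qh(z)$ has value $N$ and slope $\tilde a$ at $z=y$. Hence

$$X+\tilde Qh(X)\ge N+\tilde a(X-y).$$

Subtracting (8) and dividing by $h(X)$ gives

$$\tilde Q-Q>\frac{\tilde a(X-y)}{h(X)}\ge\frac{\tilde a(X-y)}{h(y)}=\frac{\beta(X-y)}{\tilde m}.$$

The middle step holds for either sign of $X-y$, because $1/h$ is increasing. This is the first claim.

Since $B$ is decreasing, $\int_Q^{\tilde Q}B\ge B(\tilde Q)(\tilde Q-Q)$ for either order of $Q$ and $\tilde Q$. By (2) and (5),

$$\tilde S-S=\int_Q^{\tilde Q}B(u)\,du-\beta(X-y)>\big(B(\tilde Q)-\tilde m\big)(\tilde Q-Q).$$

**(b)** As $\tilde Q\le Q$, part (a) gives $y>X>x_i$. Put $w=-yW'(y)\ge0$. Assumption 3 gives $a_i\le1-wq_i/x_i$. By Cauchy–Schwarz, $\sum_iq_i^2/x_i\ge Q^2/X$, so

$$\sum_iq_ia_i\le Q-\frac{wQ^2}{X}\le Q\Big(1-\frac{w\tilde Q}{y}\Big)=Q\tilde a.$$

Using $h(x_i)>h(y)$ and Cauchy–Schwarz again,

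$$\sum_iq_im_i>\beta h(y)\sum_i\frac{q_i}{a_i}\ge\frac{\beta h(y)\,Q^2}{\sum_iq_ia_i}\ge Q\tilde m.\qquad\blacksquare$$

## Appendix B. Proof of Lemma 2.

We omit the superscript $ne$.

**(a)** Over normal integrated states, marginal cost is a nondecreasing function of demand. To see this, take two such states $(D_1,y_1)$ and $(D_2,y_2)$ with $D_1\le D_2$. For $z>y_1$, convexity and normality give $z+D_2h(z)\ge z+D_1h(z)>N$. Thus $y_2\le y_1$. In (6), the second state therefore has a weakly larger numerator and a weakly smaller positive denominator.

Now (7) and (10) give

$$\tau^*-\tau=\big[M(Q)-M(\tilde Q)\big]+\big[\tilde m-\hat m\big].$$

The first bracket has the sign of $\tilde Q-Q$. The second has that sign or is zero.

**(b)** By (4), $B'\le0$ and $\sum_iq_i^2\ge Q^2/I$,

$$\sum_i\frac{q_i}{Q}m_i=B(Q)+\frac{B'(Q)}{Q}\sum_iq_i^2\le M(Q).$$

By Lemma 1(b), every normal integrated state with demand at most $Q$ therefore has marginal cost below $M(Q)$. For the state $(Q,\hat y)$, this says $\tau^*>0$.

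For the equilibrium state, it says that $\tilde Q\le Q$ implies $\tau-\bar\tau=M(Q)-\tilde m>0$. Hence $\tau<\bar\tau$ forces $\tilde Q>Q$, and then $\tau<\tau^*$ by (a). $\blacksquare$

## Appendix C. Proof of Theorem 1.

By (7), $B(\tilde Q^{ne})-\tilde m=\tau+\mu\ge0$. By Lemma 2(a), $\tilde Q^{ne}\ge Q^{ne}$. Inequality (9) then gives

$$\tilde S^{ne}-S^{ne}>(\tau+\mu)(\tilde Q^{ne}-Q^{ne})\ge0.$$

The second sentence of the theorem follows from Lemma 2(b). $\blacksquare$

## Appendix D. Proof of Lemma 3.

Suppose $\tilde Q^{so}\le Q^{so}$. Then (7), Lemma 1(b) and (4) give

$$B(\tilde Q^{so})=\tilde m<\sum_i\frac{q_i^{so}}{Q^{so}}\,m_i=B(Q^{so}).$$

This is impossible because $B$ is decreasing. $\blacksquare$

## Appendix E. Proof of Theorem 2.

Apply (9) to the two social optima. By (7), $B(\tilde Q^{so})=\tilde m$, so the right-hand side is zero and $\tilde S^{so}>S^{so}$. $\blacksquare$
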